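# THE LIMITS OF CLOCK-SETTING IMPORTANCE SAMPLING FOR FINITE GENERALIZED SEMI-MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling is usually applied to a discrete-event simulation by changing its routing probabilities and clock-setting distributions. We determine exactly when this can estimate a level-crossing probability efficiently. The model is a finite irreducible generalized semi-Markov process satisfying Cramér's condition. Its non-exponential clocks run at positive speeds, are never cancelled, and have regular densities with lighter than exponential tails. The sampler may depend on the level and on the entire observed past, but it sets clocks independently and does not read or alter pending event times. Either an explicit finite system of equations has a solution, and exponential twisting has bounded relative error, or every such sampler needs exponentially many runs. For unit speeds, analytic densities and clocks set one at a time, the same criterion governs samplers that reschedule each event using its own age and the event sequence. A queue served by two machines in series with a finite buffer between them always falls in the second case, although splitting solves it at quadratic cost.

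## 1. INTRODUCTION

Importance sampling estimates a small probability by simulating under a distribution that makes the event common, and weighting each run by a likelihood ratio. Glynn and Iglehart (1987) extended the method to discrete-event simulations, modelled as generalized semi-Markov processes (GSMPs). Their sampling distribution is a second GSMP with new routing probabilities and clock-setting distributions. They pointed to the gains that the exponential twist of Siegmund (1976) gives for the $GI/G/1$ queue, anticipated similar gains for networks, and left open how the sampling distribution should be chosen.

Twisting is now known to be efficient for random walks (Lehtonen and Nyrhinen (1992)), uniformly recurrent Markov chains (Bucklew, Ney and Sadowsky (1990)), multi-server queues (Sadowsky (1991)) and superpositions of independent sources (Chang et al. (1994)). It can fail for queues in tandem (Glasserman and Kou (1995), de Boer (2006)). Those failures concern state-independent samplers, and for Jackson networks they are cured by letting the twist depend on the queue lengths (Dupuis, Sezer and Wang (2007), Dupuis and Wang (2009)). Buijsrogge, de Boer and Scheinhardt (2019) develop this approach for non-Markovian tandem queues. One might therefore expect that a sufficiently clever dependence on the state will always succeed.

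Our purpose is to show that it will not, and to identify the systems for which it does. We treat level-crossing probabilities for finite light-tailed GSMPs, under assumptions A1–A3 of Section 2. Call a sampler *blind* if it may use everything that has happened so far, but sets clocks independently and neither reads nor alters the event list. Theorem 1 states that if plain exponential twisting is not efficient, then every blind sampler is exponentially inefficient. A finite system of equations decides between the two cases. The second case includes simple production lines, and every system whose drift can be made positive by changing the clock distributions without changing their means. We know of no earlier lower bound that covers all state-dependent choices of clock-setting distributions.

Section 2 describes the model and the samplers. Section 3 constructs an efficient sampler that reads the event list, and derives the twisting equations. Section 4 proves the main theorem, and Section 5 treats rescheduling. Section 6 gives applications, and Section 7 compares importance sampling with splitting. Three supporting proofs appear in the Appendix.

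## 2. SAMPLING DISTRIBUTIONS FOR GENERALIZED SEMI-MARKOV PROCESSES

We describe a GSMP by a finite directed graph on a state space $S$, with loops and parallel edges allowed. In state $s$, a finite set $\mathcal E(s)$ of clocks run down at speeds $r(s,e)>0$. The edges leaving $s$ are divided into non-empty sets $J(s,e)$, $e\in\mathcal E(s)$, and a possibly empty set $J(s,0)$. Each edge $j$ carries a number $p_j>0$.

When clock $e$ expires, the edge $j\in J(s,e)$ is taken with probability $p_j$. An edge $j\in J(s,0)$ is *spontaneous* and is taken at rate $p_j$. Spontaneous edges represent exponential events, and also phase-type events if their phases are included in the state.

Suppose $j\in J(s,e)$ leads to $s'$, where $e$ may be $0$. The old clocks $O_j=\mathcal E(s)-\{e\}$ keep their readings. The new clocks $N_j=\mathcal E(s')-O_j$ are set independently, clock $e'$ from a distribution $F_{e'}$. The process $X$ starts in a fixed state with newly set clocks. Ties, which have probability zero, are broken in a fixed order.

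Given real numbers $h(s)$ and $g_j$, let $j_1,\dots,j_{N(t)}$ be the edges taken by time $t$, and put

$$Y(t)=\int_0^t h(X(t'))\,dt'+\sum_{k\le N(t)}g_{j_k}.$$

The problem is to estimate, for large $w$,

$$\alpha=\alpha(w)=P\{\tau<\infty\},\qquad \tau=\inf\{t:Y(t)\ge w\}. \tag{1}$$

We assume the following throughout.

**A1.** The graph is strongly connected, and clocks are not cancelled: $O_j\subseteq\mathcal E(s')$ for each edge $j$ into $s'$.

**A2.** Each $F_e$ has a density $f_e$ that is bounded, continuous and positive on an interval $(0,d_e)$, $d_e\le\infty$, and zero elsewhere. If $\xi$ has distribution $F_e$, then $\sup_{0\le a<d_e}E\{e^{K(\xi-a)}\mid \xi>a\}<\infty$ for every $K$.

**A3.** (Cramér's condition.) The function $\Lambda(\vartheta)=\lim_{t\to\infty}t^{-1}\log Ee^{\vartheta Y(t)}$ takes both negative and positive values on $(0,\infty)$.

The tail condition in A2 holds if $d_e<\infty$, or if the hazard rate tends to infinity. The limit in A3 exists and is finite by Proposition 2 below. Since $\Lambda$ is convex and $\Lambda(0)=0$, it has a unique positive root, which we call $\theta$. We write $\bar F_e=1-F_e$, and $\varphi_e$ for the moment generating function of $F_e$.

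Let $c(t)$ be the vector of clock readings, that is, the event list. Let $a(t)$ be the vector of ages, where the age of a clock is the amount by which it has run down. Put $x(t)=(X(t),c(t))$ and $z(t)=(X(t),a(t))$. The *observed past* $\mathcal G_t$ is generated by the edges taken up to time $t$ and their times. The larger $\sigma$-field $\mathcal F_t$ also includes the readings.

We write $P_x$ for the process started from $x=(s,c)$. We write $P_z$, $z=(s,a)$, for the process started with independent readings having densities

$$f_e(a_e+\cdot)/\bar F_e(a_e). \tag{2}$$

We use a standard property of GSMPs (see Glynn (1989)). Given the observed past at a $\mathcal G$-stopping time, the readings are independent with densities (2), evaluated at the current ages. Under $P_x$ this applies to the clocks set after time zero. In particular, $z(t)$ is Markov under $P_z$.

Below, $|c|$ is the largest reading, and $r_{\min}$ is the smallest speed. "Almost everywhere" refers to Lebesgue measure on the box $\prod_e(0,d_e)$, taken to be a unit mass when there are no clocks. Constants $C$ may change from line to line. They do not depend on $w$, $t$, the initial condition or the sampler.

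**Definition.** A sampling distribution $Q$ is *blind* if it runs the same graph at the same speeds, and

1. its spontaneous intensities, routing probabilities and clock-setting distributions are measurable functions of $w$ and the observed past;
2. clocks set at the same transition are drawn independently.

The GSMP samplers of Glynn and Iglehart are blind. So are twists that depend on the level, the elapsed time or the ages. A run that explodes, produces a tie, or draws a value outside the support is abandoned and scores zero.

If $P$ is absolutely continuous with respect to $Q$ on $\mathcal F_\tau\cap\{\tau<\infty\}$, with likelihood ratio $L$, then $Z=L\,I(\tau<\infty)$ is unbiased for $\alpha$. It has *bounded relative error* if $E_QZ^2\le C\alpha^2$.

We say that a class of samplers *fails exponentially* if there are $\gamma>0$ and $w_0$ with the following property. For each $w\ge w_0$ and each $Q$ in the class, some event $B\subseteq\{\tau<\infty\}$ in $\mathcal F_\tau$ satisfies

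$$P(B)\ge(1-e^{-\gamma w})\alpha,\qquad Q(B)\le e^{-\gamma w}. \tag{3}$$

By the Cauchy–Schwarz inequality, (3) gives $E_QZ^2\ge P(B)^2/Q(B)\ge\frac14e^{\gamma w}\alpha^2$ for large $w$.

A large variance does not by itself force a large sample size (Chatterjee and Diaconis (2018)), but (3) does. Suppose at most $e^{\gamma w/2}$ runs are made. The chance that any of them falls in $B$ is at most $e^{-\gamma w/2}$, and $E_Q\{Z;B^c\}\le e^{-\gamma w}\alpha$. By Markov's inequality, the sample mean is at most $e^{-\gamma w/2}\alpha$ with probability at least $1-2e^{-\gamma w/2}$.

We conclude this section with a uniform version of irreducibility, proved in the Appendix.

**Proposition 1.** Given $M$, $\delta>0$ and an edge $j$, there are $t_0$, $n$ and $\varepsilon>0$ with the following property. Suppose that initially $|c|\le M$ with probability at least $1/2$. Then there is a walk of at most $n$ edges, ending with $j$, such that with probability at least $\varepsilon$:

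- the process begins with this walk and completes it by time $t_0$;
- every clock running just before or just after the last edge was set after time zero and has age less than $\delta$.

## 3. IMPORTANCE SAMPLING BY EXPONENTIAL TWISTING

Eigenfunctions of the following kind are familiar from the theory of Markov additive processes (Ney and Nummelin (1987)). The Appendix gives a direct proof for the present model.

**Proposition 2.** Under A1 and A2, $\Lambda(\vartheta)$ exists and is finite for every $\vartheta$. For each $\vartheta$ there is a measurable function $u$ such that

$$C^{-1}e^{-C|c|}\le u(s,c)\le Ce^{C|c|},\qquad E_x\,e^{\vartheta Y(t)}u(x(t))=e^{\Lambda(\vartheta)t}u(x). \tag{4}$$

Take $\vartheta=\theta$, and let $v(s,a)$ be the mean of $u(s,\cdot)$ under the densities (2). By A2, $v$ is bounded above and away from zero, and the corresponding mean of $1/u$ is bounded. Moreover $v$ is continuous on $\prod_e[0,d_e)$, because the densities (2) are $L^1$-continuous in $a$ and have uniformly bounded exponential moments.

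Define $Q^*$ by

$$\frac{dQ^*}{dP}\Big|_{\mathcal F_t}=\frac{e^{\theta Y(t)}u(x(t))}{v(z(0))}. \tag{5}$$

By the strong Markov property, this formula also holds at finite stopping times. On $\mathcal G_t$, the factor $u(x(t))$ is replaced by $v(z(t))$. The measures $Q_x^*$ and $Q_z^*$ are defined in the same way, with denominators $u(x)$ and $v(z)$.

**Proposition 3.** For $w>0$ we have $C^{-1}e^{-\theta w}\le\alpha\le Ce^{-\theta w}$, and $Q^*$ has bounded relative error.

**Proof.** Choose $\vartheta\in(0,\theta)$ with $\Lambda(\vartheta)<0$. Then

$$Q^*\{\tau>t\}\le CE\{e^{\theta Y(t)};\tau>t\}\le Ce^{(\theta-\vartheta)w+\Lambda(\vartheta)t}\to0. \tag{6}$$

Hence $v(z(0))=E\{e^{\theta Y(\tau)}v(z(\tau));\tau<\infty\}$. The overshoot $Y(\tau)-w$ is bounded, so the first claim follows. Conditioning on $\mathcal G_\tau$ gives $E_{Q^*}Z^2=E\{L;\tau<\infty\}\le Ce^{-\theta w}\alpha$. ∎

In general $Q^*$ reads the event list. It does not need to when $u$ is exponential in the readings. Miyazawa (2017) uses test functions of this form for generalized Jackson networks.

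Take as unknowns $\vartheta>0$, positive numbers $b(s)$, and real numbers $\eta(s,e)$, $e\in\mathcal E(s)$. For an edge $j$ from $s$ to $s'$, put

$$q_j=p_je^{\vartheta g_j}\,\frac{b(s')}{b(s)}\prod_{e\in N_j}\varphi_e(\eta(s',e)). \tag{7}$$

The *twisting equations* are

$$\eta(s',e)=\eta(s,e)\quad\text{for each edge } j \text{ from } s \text{ to } s' \text{ and each } e\in O_j, \tag{8}$$

$$\sum_{j\in J(s,e)}q_j=1\quad\text{for each } s \text{ and each } e\in\mathcal E(s), \tag{9}$$

$$\sum_{e\in\mathcal E(s)}r(s,e)\eta(s,e)=\vartheta h(s)+\sum_{j\in J(s,0)}(q_j-p_j)\quad\text{for each } s. \tag{10}$$

A solution defines the *twisted GSMP*. It uses $q_j$ in place of $p_j$, and a clock $e$ set on entering $s$ has density $e^{\eta(s,e)\xi}f_e(\xi)/\varphi_e(\eta(s,e))$. This sampler is blind and non-explosive.

Its density with respect to $P$ on $\mathcal F_t$ is the product of

- a factor $q_j/p_j$ for each edge taken,
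- a factor $e^{\eta\xi}/\varphi_e(\eta)$ for each clock value $\xi$ drawn, and
- the factor $\exp(-\int_0^t\sum_{j\in J(X(t'),0)}(q_j-p_j)\,dt')$.

By (8), the sum over all clock values drawn satisfies

$$\sum\eta\,\xi=\int_0^t\sum_e r(X(t'),e)\,\eta(X(t'),e)\,dt'+\sum_e\eta(X(t),e)\,c_e(t). \tag{11}$$

By (7), (10) and (11), the density reduces to (5), with $\vartheta$ in place of $\theta$ and

$$u(s,c)=b(s)\exp\Big(\sum_e\eta(s,e)c_e\Big). \tag{12}$$

The density has mean one, so $Ee^{\vartheta Y(t)}$ is bounded above and away from zero. Thus $\Lambda(\vartheta)=0$ and $\vartheta=\theta$. The proof of Proposition 3 now shows that the twisted GSMP has bounded relative error.

For a Markov chain there are no clocks, and (10) is a Perron–Frobenius eigenvalue problem. For the $GI/G/1$ queue during a busy period there is one state and two clocks, and the equations reduce to Siegmund's equation $\varphi_S(\eta)\varphi_A(-\eta)=1$. In general, however, (9) imposes one equation for every running clock in every state, while (8) leaves few of the $\eta$'s free.

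## 4. BLIND IMPORTANCE SAMPLING: THE GENERAL THEORY

**Theorem 1.** Assume A1–A3.

(a) If the twisting equations have a solution, the twisted GSMP has bounded relative error.

(b) If they have no solution, the class of all blind samplers fails exponentially.

Part (a) was proved above. For part (b), we first show that $Q^*$ can ignore the event list only if $u$ has the form (12). We then show that any dependence on the event list keeps $Q^*$ a fixed distance from all blind samplers over a bounded time interval.

For an edge $j$ from $s$ to $s'$, with old readings $c_O$, define

$$u_j(c_O)=p_je^{\theta g_j}\int u(s',c_O,\xi)\prod_{e\in N_j}f_e(\xi_e)\,d\xi,\qquad U_{s,e}=\sum_{j\in J(s,e)}u_j .$$

By (5), the process evolves under $Q^*$ as follows.

- A spontaneous edge $j$ has intensity $u_j(c)/u(s,c)$.
- When clock $e$ expires, the edge $j$ is chosen with probability $u_j(c_O)/U_{s,e}(c_O)$.
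- The new clock values have joint density proportional to $u(s',c_O,\xi)\prod f_e(\xi_e)$.

By a *trigger* in state $s$ we mean either the expiry of a given clock or a given spontaneous edge. Consider two conditions.

**B1.** For each spontaneous edge $j$, the intensity $u_j(c)/u(s,c)$ is almost everywhere constant.

**B2.** For each trigger, the $Q^*$-law of the edge and the new clock values is the same for almost every $c_O$. Under this law, the values are independent given the edge.

**Proposition 4.** If B1 and B2 hold, the twisting equations have a solution.

**Proof.** Fix $s$. Let $r$ be its vector of speeds, $T(c)=\min_e c_e/r_e$, and $\kappa_0=\theta h(s)-\sum_{j\in J(s,0)}p_j$. Conditioning on the first transition in (4) gives, for $t<T(c)$,

$$u(s,c)=\int_0^te^{\kappa_0t'}\sum_{j\in J(s,0)}u_j(c-rt')\,dt'+e^{\kappa_0t}u(s,c-rt).$$

If clock $e$ alone attains the minimum, the same identity holds at $t=T(c)$ with the last $u$ replaced by $U_{s,e}$.

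Let $\kappa$ be $\kappa_0$ plus the sum of the constant intensities in B1. On almost every line parallel to $r$, the identity is a linear integral equation for $u$, with solution

$$u(s,c)=e^{\kappa t}u(s,c-rt)=e^{\kappa T(c)}U_{s,e}\big((c-rT(c))_O\big). \tag{13}$$

The function $\ell_s=\log u(s,\cdot)$ is locally bounded, so we may differentiate it in the sense of distributions on the open box. By (13),

$$\sum_e r(s,e)\,\partial_e\ell_s=\kappa . \tag{14}$$

If $\mathcal E(s)$ is empty, this reads $\kappa=0$.

By B1 and B2, each edge $j$ from $s$ to $s'$ satisfies, almost everywhere,

$$u(s',c_O,\xi)=\text{const}\cdot U(c_O)\prod_{e\in N_j}k_{j,e}(\xi_e) \tag{15}$$

for some positive functions $k_{j,e}$. Here $U=U_{s,e}$ if $j$ is triggered by clock $e$, and $U=u(s,\cdot)$ if $j$ is spontaneous.

Suppose clock $i$ is set on the edge $j$. By (15), $\partial_i\partial_e\ell_{s'}=0$ for $e\ne i$. Applying $\partial_i$ to (14) in state $s'$ gives $\partial_i^2\ell_{s'}=0$ as well. Hence $\partial_i\ell_{s'}$ is constant.

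Next, suppose $\partial_i\ell_s$ equals a constant $\eta$, and let $j$ be an edge from $s$ to $s'$ with $i\in O_j$. We claim that $\partial_i\log U=\eta$. For a spontaneous edge this is immediate. For an edge triggered by $e$, (13) shows that near the face $c_e=0$,

$$\ell_s(c)=\kappa c_e/r_e+\log U_{s,e}(c_O-r_Oc_e/r_e).$$

The claim follows on a neighborhood of each point of the open box of old readings. By (15), $\partial_i\ell_{s'}=\eta$.

By A1, each pair $(s,i)$ with $i\in\mathcal E(s)$ is reached by a walk on which clock $i$ is set and then survives. Thus every $\partial_i\ell_s$ is a constant $\eta(s,i)$. Equation (8) holds, and (12) holds almost everywhere for some $b(s)>0$.

Substituting (12) into the definition of $u_j$ gives $u_j=q_jb(s)e^{\eta\cdot c_O}$, with $q_j$ as in (7) and $\vartheta=\theta$. Therefore (14) is (10). Finally, (13) gives $U_{s,e}=b(s)e^{\eta\cdot c_O}$, which is (9). ∎

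Write $\|\cdot\|$ for total variation distance, the supremum of the difference over events.

**Proposition 5.** Suppose B1 or B2 fails. For each $M$ there are $t_*$ and $\delta_*>0$ such that $\|Q_x^*-Q\|\ge\delta_*$ on $\mathcal F_{t_*}$, for every $x$ with $|c|\le M$ and every blind sampler $Q$ started from $x$.

**Proof.** We identify a random draw whose $Q^*$-law $K(c)$ a blind sampler cannot reproduce.

Suppose B2 fails for some trigger. The draw is the edge together with the new clock values, and $c$ denotes the old readings. Let $\mathcal K$ be the set of laws under which the values are independent given the edge. This set is closed in total variation. There is a compact box $R$ inside the open box such that

$$\Delta=\inf_{K\in\mathcal K}\int_R\|K(c)-K\|\,dc>0. \tag{16}$$

Otherwise, on each box a minimizing sequence would converge to a member of $\mathcal K$ equal to $K(c)$ almost everywhere. Exhausting the open box would give B2 for this trigger.

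Suppose instead that B1 fails for an edge out of $s$. Its intensity is then not almost everywhere constant on some compact box $R_0$. Choose a compact box $R$ with $R_0$ in its interior. Choose $t_1\in(0,1)$ so small that $T(c)>t_1$ on $R$ and $R-rt\supseteq R_0$ for $t\le t_1$. The draw is the time and edge of the first transition within $t_1$ of entering $s$, or the absence of one. Let $\mathcal K$ consist of all laws. Since $K(c)$ determines the intensity at $c-rt$ for almost every $t<t_1$, (16) again holds.

In both cases, when $c\in R$, a blind sampler makes the draw from a law $K_Q\in\mathcal K$ determined by the observed past.

Choose $\delta$ so that $R$, enlarged by $\delta$ in each coordinate, is still compact in the open box. Proposition 1 supplies an observed event $H$, with $P_x(H)\ge\varepsilon$, on which the draw is about to be made. On $H$, the elapsed time and the number of transitions are bounded, and all relevant clocks were set after time zero and have ages below $\delta$. Choose $t_*$ so that the draw is complete by then.

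On $H$, the conditional density (2) of $c$ is bounded below on $R$. On $H\cap\{c\in R\}$, the density $dQ_x^*/dP_x$ up to the draw is bounded below, by (4). Consequently

$$E_{Q_x^*}\{\|K(c)-K_Q\|;\,H,\ c\in R\}\ge\Delta/C .$$

For probability measures $\mu,\mu'$ and kernels $K,K'$, the triangle inequality for joint laws gives

$$\int\|K-K'\|\,d\mu\le\|\mu\otimes K-\mu'\otimes K'\|+\|\mu-\mu'\|\le2\|\mu\otimes K-\mu'\otimes K'\|.$$

Applying this to the history and the draw gives $\|Q_x^*-Q\|\ge\Delta/(2C)$. ∎

**Proof of Theorem 1(b).** We multiply Hellinger affinities over successive intervals, as in Kakutani (1948).

Given $\mathcal G_t$, the readings have density $u/v$ under $Q^*$ relative to (2). By A2 and (4), we may choose $M$ so that

$$Q^*\{|c(t)|\le M\mid\mathcal G_t\}\ge1/2 .$$

By Proposition 4, B1 or B2 fails, so Proposition 5 applies. Enlarge $t_*$ so that $t_*>M/r_{\min}$.

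Call $k$ *good* if $|c(kt_*)|\le M$, and let $G_n$ count the good $k<n$. Whether $k$ is good is determined by $\mathcal G_{(k+1)t_*}$. The Azuma–Hoeffding inequality therefore gives $Q^*\{G_n<n/4\}\le e^{-n/8}$.

Let $Q$ be blind. Let $W_n$ be the density of its absolutely continuous part with respect to $Q^*$ on $\mathcal F_{nt_*}$. Conditional on $\mathcal F_{kt_*}$, the sampler is again blind. Two laws at distance at least $\delta_*$ have Hellinger affinity at most $\rho=(1-\delta_*^2)^{1/2}$, where we may assume $\delta_*<1$. Hence

$$E_{Q^*}\{W_{k+1}^{1/2}\mid\mathcal F_{kt_*}\}\le W_k^{1/2}\rho^{I(k\text{ good})},\qquad\text{so}\qquad E_{Q^*}W_n^{1/2}\rho^{-G_n}\le1 .$$

Let $D$ be the event $\{W_n\le\rho^{n/4}\}$, less a $Q^*$-null set carrying the singular part of $Q$. By the definition of $D$ and Markov's inequality,

$$Q(D)\le\rho^{n/4},\qquad Q^*(D^c)\le e^{-n/8}+\rho^{n/8}.$$

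Put $B=D\cap\{nt_*<\tau<\infty\}$. Proposition 3 and the Cauchy–Schwarz inequality give

$$P(D^c\cap\{nt_*<\tau<\infty\})\le C\alpha\,Q^*(D^c)^{1/2}.$$

Stopping the martingale of Proposition 2 with $\vartheta=2\theta$, and noting that $\Lambda(2\theta)>0$, gives

$$P\{\tau\le nt_*\}\le Ce^{-2\theta w+\Lambda(2\theta)nt_*}\le C\alpha\,e^{-\theta w+\Lambda(2\theta)nt_*}.$$

Taking $n=\lfloor\theta w/(2\Lambda(2\theta)t_*)\rfloor$ proves (3), with $\gamma$ and $w_0$ independent of $Q$. ∎

## 5. IMPORTANCE SAMPLING WITH RESCHEDULING

A blind sampler cannot change a running clock in response to later events. Rescheduling, used by Nicola et al. (1993) for reliability models, removes this restriction. We now show that a natural form of rescheduling leads to the same equations. In this section all speeds equal one, and each $f_e$ is real-analytic on $(0,d_e)$.

Relative to the observed past, an edge $j\in J(s,e)$ has $P$-intensity $\lambda_j=p_jf_e(a_e)/\bar F_e(a_e)$. For a spontaneous edge, $\lambda_j=p_j$.

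Call a sampler *local* if it replaces $\lambda_j$ by any function of $w$, the sequence of edges taken so far, and the age of the triggering clock. For a spontaneous edge, the last argument is absent. A local sampler may thus reschedule every event at every transition. Its likelihood ratio, and the event in (3), are taken on $\mathcal G_\tau$.

**Theorem 2.** Assume A1–A3, unit speeds and analytic densities. Suppose that at most one clock is set at each transition. If the twisting equations have no solution, the class of local samplers fails exponentially.

The twisted GSMP is local, so the criterion is again exact.

Under $Q^*$, an edge $j$ from $s$ to $s'$ has intensity $\lambda_jR_j(a)$, where

$$R_j(a)=e^{\theta g_j}\,v(s',a_O,0)/v(s,a).$$

Conditioning on the first transition shows that, as all ages increase together,

$$\frac{d}{dt}\log v(s,a+t\mathbf 1)+\theta h(s)+\sum_j\lambda_j(R_j-1)=0, \tag{17}$$

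where the sum is over the edges leaving $s$, evaluated at $a+t\mathbf 1$. Since $\varphi_e$ increases from $0$ to $\infty$, we may define $\beta(s,e)$ and $\eta(s,e)$ by

$$\beta(s,e)=\sum_{j\in J(s,e)}p_jR_j(0),\qquad \beta(s,e)\,\varphi_e(\eta(s,e))=1. \tag{18}$$

Call a walk *complete* if every clock running at its end was set during it. Such a clock is *solitary* if no other running clock was set on the same edge. The next result allows several clocks to be set together.

**Proposition 6.** Suppose the local samplers do not fail exponentially. Let $\sigma$ be a complete walk ending in $s$.

(a) If $e$ is solitary and survives an edge from $s$ to $s'$, then $\eta(s',e)=\eta(s,e)$.

(b) If every running clock is solitary, then
$$\sum_e\eta(s,e)=\theta h(s)+\sum_{j\in J(s,0)}p_j(R_j(0)-1).$$

**Proof.** Suppose $\sigma$ has $k$ edges. A *timing* $\mathbf t$ consists of $k$ positive holding times and a positive time elapsed since the last edge. Let $\Theta_\sigma$ be the set of timings for which, starting from zero ages, no clock $e$ reaches age $d_e$. This set is open and convex.

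The final ages depend linearly on the timing. Their range $D_\sigma$ is convex and has $0$ in its closure. It is open in the subspace where clocks set together have equal ages.

*Step 1: on $D_\sigma$, each $R_j$ depends only on the age of the triggering clock, and is constant if $j$ is spontaneous.*

Suppose not. By continuity, there are two small closed balls in $\Theta_\sigma$, translates of each other, with the following property. At corresponding points the triggering clock, if there is one, has the same age, while the values of $\mu^*=\lambda_jR_j$ differ by at least a positive constant. Let $V$ be the union of the balls. For any function $\mu$ of the triggering age alone,

$$\int_V\min(1,|\mu^*-\mu|)\,d\mathbf t\ge1/C. \tag{19}$$

Start from any $z$. By A2 and Proposition 1, there is an observed event $H$, of probability bounded below, on which a fixed walk leads in bounded time to the start of $\sigma$ with all ages below $\delta$. For small $\delta$, all timings in $V$ remain feasible from these ages. They give the same final ages as before, since $\sigma$ is complete.

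Let $\pi^*(\mathbf t)$ be the $Q_z^*$-density of $H$ followed by $\sigma$ with timing $\mathbf t$ and no further transition. It is bounded below on $V$, uniformly in $z$. Let $\pi$ be the same density under a local sampler $Q$, and let $\mu$ be that sampler's intensity for $j$ after this sequence of edges. Then

$$\pi^*\min(1,|\mu^*-\mu|)\le(1+\mu^*)|\pi^*-\pi|+|\pi^*\mu^*-\pi\mu| .$$

For a suitable fixed $t_*$, the integral of the right side over $V$ is at most $C\|Q_z^*-Q\|$ on $\mathcal G_{t_*}$. By (19), this distance is bounded below uniformly in $z$ and $Q$. The proof of Theorem 1(b) now applies, with $\mathcal G$ in place of $\mathcal F$ and every $k$ good. The local samplers therefore fail exponentially, contrary to hypothesis.

*Step 2: a solitary clock contributes a fixed factor to $v$ throughout its life.*

Let $e$ be solitary. On $D_\sigma$, its age ranges over an interval $(0,l_\sigma)$ and can be varied locally with the other ages fixed.

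For $j,j'\in J(s,e)$, the ratio $R_j/R_{j'}$ does not involve $a_e$. By Step 1 it involves nothing else, so it is constant. We may therefore write $R_j(a)=R_j(0)/y(a_e)$ for all $j\in J(s,e)$. Here $y(0+)=1$ and $y\le C$, with $C$ independent of $\sigma$. By the definition of $R_j$, the function $v(s,a)$ is $y(a_e)$ times a function of the other ages.

Suppose $e$ survives an edge $i$. The extended walk gives a factor $\tilde y$ in the same way. For $a\in D_\sigma$, the age vector just after $i$ lies in the closure of $D_{\sigma i}$. By continuity, $R_i(a)$ equals $\tilde y(a_e)/y(a_e)$ times a function of the other ages. By Step 1, $R_i$ does not depend on $a_e$. Hence $\tilde y=y$ on $(0,l_\sigma)$.

*Step 3: the factor determines $\eta$.*

Put $\beta=\beta(s,e)$ and

$$\Xi(a)=\log y(a)+\int_0^a\frac{f_e}{\bar F_e}\Big(\frac\beta y-1\Big).$$

Integrating (17) over a short interval expresses $\Xi(a_e+t)-\Xi(a_e)$ as a function of $t$ and the other ages. This increment is therefore locally independent of $a_e$. Since $\Xi$ is continuous, $\Xi(a)=-\eta a$ for some $\eta$.

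It follows that $G=\bar F_ey$ satisfies $G'=-\eta G-\beta f_e$, so that

$$G(a)=e^{-\eta a}\Big(1-\beta\int_0^ae^{\eta\xi}f_e(\xi)\,d\xi\Big). \tag{20}$$

The right side is analytic on $(0,d_e)$, and we use it to define $G$ there. By Step 2 and analyticity, every extension of $\sigma$ on which $e$ survives gives the same function $G$.

With positive probability, $e$ survives to any given age below $d_e$. Since the process does not explode, some finite extension reaches that age. Thus

$$0<G\le C\bar F_e\quad\text{on }(0,d_e). \tag{21}$$

By A2, $e^{\eta a}G(a)\to0$ as $a\to d_e$. Equation (20) then gives $\beta\varphi_e(\eta)=1$, so $\eta=\eta(s,e)$.

If $\eta(s',e)\ne\eta(s,e)$, subtracting the two differential equations makes $f_e$ a constant multiple of $G$. Then $G$ is an exponential function, which contradicts (21) and A2. This proves (a).

If all clocks are solitary, then $v(s,a)=v(s,0)\prod_ey_e(a_e)$ on $D_\sigma$. Substituting in (17) gives (b). ∎

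**Proof of Theorem 2.** Suppose the local samplers do not fail exponentially. Every state ends a complete walk, and all clocks are then solitary. Proposition 6(a) gives (8).

Put $\vartheta=\theta$ and $b(s)=v(s,0)/\prod_{e\in\mathcal E(s)}\varphi_e(\eta(s,e))$. Then (7) becomes $q_j=p_jR_j(0)\varphi_e(\eta(s,e))$ for an edge triggered by clock $e$, and $q_j=p_jR_j(0)$ for a spontaneous edge. So (18) gives (9), and Proposition 6(b) gives (10). ∎

## 6. APPLICATIONS TO QUEUES AND PRODUCTION LINES

We first show that twisting is possible only when the mean clock values suffice to rule out a positive drift.

**Proposition 7.** Assume A1–A3. Suppose that some other clock distributions, satisfying A2 and having the same means, give $\limsup_t E'Y(t)/t>0$. Then the blind samplers for the original system fail exponentially.

**Proof.** Suppose the twisting equations for the original system have a solution. Let $\bar\xi_e$ be the mean of $F_e$. By (7) and Jensen's inequality,

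$$\theta g_j+\log\frac{b(s')}{b(s)}+\sum_{e\in N_j}\eta(s',e)\bar\xi_e\le\log\frac{q_j}{p_j}\le\frac{q_j}{p_j}-1 .$$

Sum over the transitions up to time $t$, and take expectations $E'$ under the other distributions.

On the right, the edges triggered by clocks contribute zero, by (9). The spontaneous edges contribute $E'\int_0^t(\sum_er\eta-\theta h)$, by (10).

On the left, the terms in $b$ telescope. By (11) and A2, the clock terms contribute $E'\int_0^t\sum_er\eta+O(1)$.

Hence $\theta E'Y(t)\le C$, a contradiction. Theorem 1(b) applies. ∎

The next result shows that, in a system driven only by unit-speed clocks, only a server that is never idle can be twisted.

**Proposition 8.** Suppose all speeds are one, $h$ is constant, and there are no spontaneous edges. In any solution of the twisting equations, a clock with $\eta\ne0$ is replaced on expiry by exactly one clock with non-zero $\eta$, and the two values are equal.

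**Proof.** By (8) and (10), the $\eta$ of an expiring clock equals the sum of the $\eta$'s of the new clocks. Thus the number of clocks with $\eta\neq0$ cannot decrease along an edge. By strong connectivity it is constant. ∎

Now consider a queue with renewal arrivals, during a period in which its service facility always has work. All speeds are one, $h=0$, and there are no spontaneous edges. An arrival clock runs in every state, and its only edge is a loop with $g=1$. The other clocks belong to the facility, and at least one of them runs in each state. Edges that remove a job from the queue have $g=-1$, and the remaining edges have $g=0$.

Call the facility *tightly coupled* if any one activity can hold up all the others. Precisely, for each $s$ and each facility clock $e\in\mathcal E(s)$, some walk from $s$ on which $e$ does not expire ends with $e$ as the only running facility clock. Serial lines with finite buffers have this property, since the other machines become blocked or starved.

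**Theorem 3.** Assume A1–A3 for a queue with a tightly coupled facility.

(a) If the facility never runs two clocks at once, the twisted GSMP exists and has bounded relative error.

(b) Otherwise, the blind samplers fail exponentially.

(c) Suppose the densities are analytic, and some complete walk ends with two or more facility clocks, all solitary. Then the local samplers also fail exponentially.

**Proof.** Let $\varphi_A$ be the inter-arrival moment generating function. Define $\eta_A<0$ by $e^\theta\varphi_A(\eta_A)=1$.

For (b), suppose the twisting equations have a solution. By (9), the arrival clock has $\eta=\eta_A$ in every state. Follow a facility clock until it runs alone. Then (8) and (10) show that its $\eta$ is $-\eta_A$. In a state with $k\ge2$ facility clocks, (10) gives $(1-k)\eta_A=0$, which is impossible.

Part (c) follows by the same argument, using (18) and Proposition 6 in place of (8)–(10). The arrival clock is solitary after every complete walk.

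For (a), give every facility clock a common value $\eta$. Equation (9) for these clocks asks that $b$ be an eigenvector, with eigenvalue one, of an irreducible non-negative matrix. Its Perron root increases continuously from $0$ to $\infty$ with $\eta$, so $\eta$ and $b$ can be chosen to satisfy (9). Equation (8) holds, and (10) holds with $h$ replaced by the constant $(\eta_A+\eta)/\theta$. The calculation leading to (12) gives $\Lambda(\theta)+\eta_A+\eta=0$. Thus $\eta_A+\eta=0$, and (10) holds with $h=0$. ∎

As an illustration, take two machines in series with $m\ge1$ buffer places between them. Let $s\in\{0,\dots,m+2\}$ count the jobs that have finished at the first machine but not at the second. The first machine runs when $s\le m+1$, and the second when $s\ge1$.

A transition from $2$ to $1$ sets only the second machine's clock, so both facility clocks are then solitary. Part (b) applies for all distributions satisfying A2 and A3, and part (c) applies when the densities are analytic. With uniform inter-arrival and service times, for example, neither state-dependent clock distributions nor local rescheduling can be efficient.

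These conclusions also hold for the event $A$ that the backlog rises by $w$ before it falls below its initial value. It is enough to show $P(A)\ge\alpha/C$, since we can then replace $B$ by $A\cap B$ in (3).

Under $Q^*$, the process $e^{-\theta Y(t)}/v(z(t))$ is a martingale. So the probability that $Y$ ever falls $k$ below its current value is at most $Ce^{-\theta k}$. A run begins with $k$ arrivals with positive probability. Taking $k$ large gives $Q^*(A)\ge1/C$, and (5) then gives $P(A)\ge\alpha/C$.

## 7. COMPARISON WITH SPLITTING

Splitting and importance sampling are often designed from the same large deviations calculation (Dean and Dupuis (2009)). Both have polynomial cost for overflow in Jackson networks (see Blanchet, Leder and Shi (2011)). In the present setting they can differ exponentially.

Consider the following standard scheme. Start with one particle of weight one, and simulate all particles under $P$. A particle that reaches level $w$ is removed, and its weight is added to $Z$. At each integer time, a remaining particle with weight $W$ and level $y$ is replaced by copies of weight $e^{-\theta y}$. The number of copies is $We^{\theta y}$, rounded at random to an adjacent integer without bias. The scheme copies event lists, but its decisions use only the level and the number $\theta$.

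**Proposition 9.** Under A1–A3 and for $w\ge1$, this estimator is unbiased and $\operatorname{var}Z\le Cw\alpha^2$. The expected number of simulated transitions is at most $Cw$.

Splitting therefore attains any fixed relative accuracy at cost $O(w^2)$, including in all the cases where blind importance sampling needs exponentially many runs.

Several questions remain. Our results do not cover cancelled non-exponential clocks, zero speeds, or tails outside A2 other than phase-type tails represented in the state. The proof also does not identify the best rate $\gamma$ in (3), which determines how large $w$ must be before the loss matters in practice.

## APPENDIX

We begin with a moment bound. Construct the process from independent sequences of clock values and a Poisson process that dominates the spontaneous transitions. The number of expiries of $e$ by time $t$ is at most one plus a renewal count at time $t\max r$. That count is at least $n$ with probability at most $e^{\lambda t\max r}\varphi_e(-\lambda)^n$ for each $\lambda>0$, and $\varphi_e(-\lambda)\to0$ as $\lambda\to\infty$. Hence, for each $K$,

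$$\sup_xE_xe^{KN(t)}\le Ce^{Ct},\qquad\text{while}\qquad \sup_{t'\le t}|Y(t')|\le C(t+N(t)). \tag{22}$$

**Proof of Proposition 1.** Put $l=1+M/r_{\min}$. By (22), we can choose $n_1$ and $d_e'<d_e$ such that, with probability at least $3/4$, $N(l)\le n_1$ and the first $n_1$ values drawn for each clock $e$ are at most $d_e'$.

Thus, with probability at least $1/4$, at time $l$ all initial clocks have expired, at most $n_1$ edges have been taken, and each age $a_e$ is at most $d_e'$. This is an observed event. There are finitely many walks of length at most $n_1$, so one of them accounts for a fixed fraction of its probability.

Append a walk of bounded length that traverses every edge and afterwards ends with $j$. Require its holding times, measured from time $l$, to lie in $[\delta',2\delta']$. Given the past, the density of these times is at least a product of the $p_i$, exponential survival factors, values of $f_e$ at the expiry ages, and values of $\bar F_e$ at the final ages. For small $\delta'$, the expiry ages lie in fixed compact subsets of $(0,d_e)$, and the final ages in fixed compact subsets of $[0,d_e)$. The density is therefore bounded below.

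Every clock running at time $l$ expires during the traversal. So all clocks running at the last edge were set during the appended walk, and their ages are below $\delta$ if $\delta'$ is small. ∎

**Proof of Proposition 2.** Put $m_t(x)=E_xe^{\vartheta Y(t)}$ and $m_t(z)=E_ze^{\vartheta Y(t)}$. Jensen's inequality gives $m_l(x)\ge1/E_xe^{-\vartheta Y(l)}$. By (22) and the Markov property at time $t$, for either kind of initial condition,

$$C^{-1}e^{-Cl}\le m_{t+l}/m_t\le Ce^{Cl}. \tag{23}$$

Let $M_t=\sup_zm_t(z)$. We first prove that

$$M_t\le C\inf_zm_t(z). \tag{24}$$

Let $H_0$ be the event that all initial clocks have expired by time $l$ and $N(l)\le n$. On $H_0$, the law of $x(l)$ has a density bounded uniformly in $z$. To see this, fix the final state and specify which terms of the clock-value sequences are running at time $l$. There are finitely many choices. For each, the ages are determined by the other random variables, and each reading is a specified term minus its age. Each choice therefore contributes a density of at most $\prod_e\sup f_e$.

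Let $R$ be the set of all $(s,c)$ with $\delta\le c_e\le\min(d_e-\delta,\,r_{\min}l)$ for every running clock. Put $H=H_0\cap\{x(l)\in R\}$. This event belongs to both $\mathcal F_l$ and $\mathcal G_{2l}$.

By A2, the chance that a reading at time $0$ or time $l$ exceeds $r_{\min}l$ decays faster than any exponential in $l$, uniformly in $z$. For fixed $l$, the rest of $P_z(H^c)$ can be made arbitrarily small by taking $n$ large and then $\delta$ small.

Apply the Markov property at time $l$ on $H$, and at time $2l$ on $H^c$. The Cauchy–Schwarz inequality and (22) give

$$M_{t+2l}\le C_{l,n}\int_Rm_{t+l}(x)\,dx+Ce^{Cl}\sup_zP_z(H^c)^{1/2}\,M_t .$$

By (23), we can choose $l$, $n$ and $\delta$ so that the last term is at most $\frac12M_{t+2l}$. Using (23) again gives $M_t\le C\int_Rm_t(x)\,dx$.

Conversely, Proposition 1 leads from any $z$ to any given state with small ages. It does so with probability bounded below, in bounded time, and in a bounded number of transitions. The density (2) is then bounded below on the corresponding part of $R$. By (23), $m_t(z)\ge C^{-1}\int_Rm_t(x)\,dx$. This proves (24).

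Now $M_t$ is submultiplicative and $\inf_zm_t(z)$ is supermultiplicative. By (24), they have a common growth rate $\Lambda$, which is finite by (23), and

$$C^{-1}\le e^{-\Lambda t}m_t(z)\le C .$$

Under $P_x$, all initial clocks have expired by time $1+|c|/r_{\min}$. Conditioning on the observed past at that time, and using (23), gives for all $t$

$$C^{-1}e^{-C|c|}\le e^{-\Lambda t}m_t(x)\le Ce^{C|c|}. \tag{25}$$

Let $u_0(x)=\limsup_te^{-\Lambda t}m_t(x)$, which is measurable because $m_t(x)$ is right-continuous in $t$. Put $u_t(x)=e^{-\Lambda t}E_xe^{\vartheta Y(t)}u_0(x(t))$. By (25) and A2, the reverse form of Fatou's lemma applies and gives $u_0\le u_t$. The semigroup property then shows that $u_t$ increases with $t$.

For $t>|c|/r_{\min}$, conditioning on $\mathcal G_t$ gives $u_t(x)\le Ce^{-\Lambda t}m_t(x)$. By (25) and monotone convergence, $u=\lim_tu_t$ satisfies (4). ∎

**Proof of Proposition 9.** Let $(y_i,x_i)$ be the particles present after the replacement at time $n$. Replacement preserves expected weight, so for $\psi\ge0$,

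$$E\sum_i\psi(x_i)=E\{e^{\theta Y(n)}\psi(x(n));\tau>n\}.$$

Take $\psi=e^{K|c|}$ and condition on $\mathcal G_n$. The right side is bounded both by a constant and by a constant multiple of the last bound in (6). Summing over $n$ gives

$$\sum_nE\sum_ie^{K|c_i|}\le Cw. \tag{26}$$

Together with (22), this proves the cost bound and shows that the population dies out.

Let $\Psi(y,x)$ be the probability of reaching $w$ from level $y$ and configuration $x$. Under $P_x$, the conditional mean of $u(x(\tau))$ given $\mathcal G_\tau$ is at least $C^{-1}e^{-C|c|}$. Stopping the martingale in (4) therefore gives

$$\Psi(y,x)\le Ce^{C|c|}e^{-\theta(w-y)}.$$

The weight already scored, plus $\sum_ie^{-\theta y_i}\Psi(y_i,x_i)$, is a martingale in $n$ with mean $\alpha$. Its initial second moment is at most $Ce^{-2\theta w}$.

Given the present, different particles contribute independently to its next value. Suppose a particle has largest rise $\Delta\ge0$ during the next unit of time, and final readings $c'$. Its contribution is at most $Ce^{-\theta w}e^{\theta\Delta+C|c'|}$. By (22) and A2, this has second moment at most $Ce^{-2\theta w}e^{C|c_i|}$.

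By (26), the martingale has variance at most $Cwe^{-2\theta w}$. It therefore converges to $Z$ in $L^2$, and Proposition 3 completes the proof. ∎
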